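# Exact and robust permutation tests for many small samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent samples from $k$ populations are used to test that a parameter $\theta$ has the same value in all of them. For fixed $k$ and large samples, the studentized permutation test of Chung and Romano is exact when the populations are identical and asymptotically valid when only their parameters agree. We ask how large the samples must be when $k\to\infty$. For a continuous parameter without local extrema on a finite-dimensional linear family, a consistent test with $n$ observations per sample exists if and only if every level set of $\theta$ is the zero set of a polynomial of degree at most $n/2$. In nonparametric models, suppose $\theta$ solves a monotone estimating equation in $r$ observations, subject to moment and nondegeneracy conditions. Then $2r$ observations per sample yield a permutation test that is exact, asymptotically valid and rate optimal. The smallest workable sample size is thus 2 for means and quantiles, 4 for variances and regression slopes, and 8 for kurtosis. No fixed size works for trimmed means or correlations. For nondegenerate functions of moments and samples of comparable size $n$, the same three properties are attainable when $n\ge C\log k$ if the function is analytic, and when $k=o(n^{2s-2}\log^{2s}n)$ if it has Hölder smoothness $s>1$. The first order is sharp for the correlation coefficient, and the second for a suitable Hölder function.

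*Keywords:* Behrens–Fisher problem, coupling, incidental parameters, permutation test.

## 1. Introduction

This article concerns the comparison of a parameter across many populations, each of which may be observed only a few times. For $i=1,\dots,k$, let $X_{i,1},\dots,X_{i,n_i}$ be i.i.d. from a distribution $P_i$ in a model $\mathcal P$, and let the samples be independent. For a real parameter $\theta(\cdot)$, the null hypothesis is
$$H_0:\ \theta(P_1)=\cdots=\theta(P_k).$$
Departures from it will be measured by
$$\Delta=\min_c\sum_{i=1}^k n_i\{\theta(P_i)-c\}^2 .$$

A permutation test recomputes a statistic over a group of rearrangements of the data. It rejects when the observed value is among the largest fraction $\alpha\in(0,1)$, with randomization at ties. Its rejection probability is $\alpha$ when $P_1=\cdots=P_k$, but can be far from $\alpha$ elsewhere in $H_0$. Building on Neuhaus [13] and Janssen [10], Chung and Romano [5] showed that studentization repairs this for general asymptotically linear estimators. Their $k$-sample test permutes
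$$T=\min_c\sum_{i=1}^k n_i(\hat\theta_i-c)^2/\hat\sigma_i^2. \tag{1.1}$$
Extensions include Pauly, Brunner and Konietschke [15] and Fogarty [6].

That theory keeps $k$ fixed and lets every $n_i$ grow. Comparisons across studies, clinics or classrooms often have the opposite shape. Small errors in the terms of (1.1) then accumulate, as in the problem of Neyman and Scott [14], and permuting does not remove them. Even for means of bounded variables, the type 1 error can tend to one when $k\asymp n^a$ with $a>2$ (Example 2.1).

We seek tests with three properties as $k\to\infty$. The sample sizes and the populations may change with $k$, so the last two requirements are uniform over $\mathcal P$.

* **(E)** The rejection probability is exactly $\alpha$ whenever $P_1=\cdots=P_k$.
* **(R)** The rejection probability tends to $\alpha$ under $H_0$.
* **(P)** The rejection probability tends to one whenever $\Delta/\sqrt k\to\infty$.

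The rate in (P) is the best possible for regular parameters (Theorem 2.2).

Asymptotic tests for many small samples are known in special cases. Akritas and Papadatos [1] treat means, Anatolyev and Sølvsten [2] treat linear restrictions in regression, and Romero-Madroñal, Sillero-Denamiel and Jiménez-Gamero [17] treat parameters with unbiased estimators. Guerre and Wang [7] study a homogeneity statistic with estimated weights under a growth condition on the number of groups. Our question is which parameters can be compared at all, and with how many observations per sample.

The answer depends on the geometry of the level sets $\{P:\theta(P)=c\}$, and not on whether $\theta$ has an unbiased estimator. Consider a continuous parameter without local extrema on a finite-dimensional linear family. Theorem 2.3 shows that samples of fixed size $n$ permit a consistent test exactly when the level sets are algebraic of degree at most $n/2$. Otherwise some alternative with $\Delta\asymp k$ is indistinguishable from the null. Theorem 2.1 gives an explicit nonparametric test with (E), (R) and (P) when the level sets are described by a regular monotone estimating equation. Section 3 allows $n$ to grow. Under the conditions stated with the theorems, the requirements for (E), (R) and (P) are as follows.

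| Parameter | Sufficient | Not sufficient |
|---|---|---|
| Mean, quantile | $n\ge2$ | $n=1$ |
| Variance, regression slope | $n\ge4$ | $n\le3$ |
| Kurtosis | $n\ge8$ | $n\le7$ |
| Correlation | $n\ge C\log k$ | $n\le(\log k)/13$ |
| Hölder function of moments, worst case | $k\ll n^{2s-2}\log^{2s}n$ | $k\gg n^{2s-2}\log^{2s}n$ |

The closest geometric precedent is Casalaina-Martin, Frongillo, Morgan and Waggoner [4], who study loss functions of several observations. They note that an estimating equation in $r$ observations forces algebraic level sets of degree at most $r$. They also use coinciding mixtures of product measures as an obstruction to elicitation. Theorem 2.3 assumes no equation. It derives one from the existence of a consistent test, and identifies the factor two in the sample size.

Section 2 treats samples that may stay bounded, and Section 3 treats growing samples. Section 4 isolates the main tools. Proofs are in the Appendix. Throughout, $z=\Phi^{-1}(1-\alpha)$, the numbers $q>2$ and $0<\kappa<K<\infty$ are fixed, and $C$ denotes constants that do not depend on $k$, the sample sizes or the choice of populations in the model.

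## 2. Robust studentized many-sample test

We first show that a new statistic is needed.

**Example 2.1 (Failure of the fixed-$k$ test).** Let $P$ be a bounded distribution with mean 0, variance 1 and third moment $\gamma\ne0$. Let half of the populations equal $P$ and half equal its reflection. Take $n_i=n\to\infty$ and $k=2\lceil n^a\rceil$ with $a>2$. All the means are equal, yet the permutation test based on (1.1), with sample means and variances, rejects with probability tending to one.

### 2.1. The test

Consider real scores $v_{ij}$, for $i\le k$ and $j\le m_i$, where $m_i\ge2$. Put $M=\sum_i m_i$. Let $e_{ij}=v_{ij}-\bar v$ be the deviations from the grand mean, and let $\hat\sigma^2=M^{-1}\sum e_{ij}^2$. Define
$$Q=\sum_{i=1}^k\frac1{m_i-1}\sum_{j\ne l}e_{ij}e_{il},\qquad D^2=\sum_{i=1}^k\frac2{(m_i-1)^2}\sum_{j\ne l}e_{ij}^2e_{il}^2 .$$
The numerator $Q$ is of the kind used in [1]. Our statistic is
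$$S=\begin{cases}Q/D,& Q\le M^{0.9}\hat\sigma^2,\\ +\infty,& Q>M^{0.9}\hat\sigma^2,\end{cases}$$
with $0/0=0$. The second case serves only to handle gross violations of $H_0$. The *score permutation test* compares $S$ with its values under all $M!$ rearrangements of the scores. Unlike (1.1), it studentizes once, after summing over the samples.

The scores come from an estimating equation. Let $\Theta=[c_-,c_+]$ contain $\theta(\mathcal P)$. Let $\psi_c(x_1,\dots,x_r)$ be jointly measurable and nonincreasing in $c\in\Theta$. Write $F_P(c)=E_P\psi_c$, where the $r$ arguments are i.i.d. $P$. Assume that, for all $P\in\mathcal P$ and distinct $c,c'\in\Theta$,
$$F_P(\theta(P))=0,\qquad \kappa\le\frac{F_P(c)-F_P(c')}{c'-c}\le K, \tag{2.1}$$
$$\operatorname{Var}_P\psi_c\ge\kappa,\qquad E_P|\psi_c|^q\le K. \tag{2.2}$$

Split sample $i$ into $m_i=\lfloor n_i/r\rfloor$ disjoint batches of size $r$, and let $V_{ij}(c)$ be $\psi_c$ evaluated at batch $j$. Set
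$$\hat c=\sup\Big\{c\in\Theta:\sum_{i,j}V_{ij}(c)\ge0\Big\},$$
with $\hat c=c_-$ if the set is empty.

**Theorem 2.1.** *Assume (2.1), (2.2) and $n_i\ge2r$ for every $i$. Then the score permutation test based on $V_{ij}(\hat c)$ satisfies (E), (R) and (P).*

*More precisely, let $c^*$ solve $\sum_i m_iF_{P_i}(c^*)=0$, and put*
$$\lambda=\sum_i m_iF_{P_i}(c^*)^2,\qquad \tau^2=2\sum_i\frac{m_i}{m_i-1}\big(\operatorname{Var}_{P_i}\psi_{c^*}\big)^2 .$$
*Then $\lambda\asymp\Delta$, $\tau^2\asymp k$, and the rejection probability is*
$$\Phi(\lambda/\tau-z)+o(1). \tag{2.3}$$

**Remark 2.1.** The sample sizes may be bounded, unbounded or arbitrarily unbalanced. No assumption is made about $\theta$ at mixtures of the populations, because batches are moved intact.

**Example 2.2 (Means and quantiles).** Take $r=1$, with $\psi_c(x)=x-c$ for the mean and $\psi_c(x)=p-I\{x\le c\}$ for the $p$th quantile. For quantiles, the conditions hold if, on $\Theta$, the densities are bounded above and away from zero, and the distribution functions are bounded away from 0 and 1. No density estimate is needed.

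**Example 2.3 (Variances, slopes and kurtosis).** For the variance and the least squares slope, take $r=2$ and, respectively,
$$\psi_c=\tfrac12(x_1-x_2)^2-c,\qquad \psi_c=(x_1-x_2)(y_1-y_2)-c(x_1-x_2)^2 .$$
For kurtosis, take $r=4$ and
$$\psi_c=x_1^4-4x_1^3x_2+6x_1^2x_2x_3-3x_1x_2x_3x_4-\tfrac c4(x_1-x_2)^2(x_3-x_4)^2 .$$
In each case (2.1) holds when $\operatorname{Var}_PX$ is bounded above and away from zero.

The next result bounds the power of every test, including tests that are valid only at a single null distribution. It uses the familiar random sign prior; see Ingster and Suslina [9].

**Theorem 2.2.** *Let $f$ be bounded, with mean 0 and variance 1 under $P$. Suppose $dP_t=(1+tf)\,dP$ defines a member of $\mathcal P$ for small $|t|$. Let $n_i=n\ge2$, fix $a>0$, and put $t^2=a\{kn(n-1)/2\}^{-1/2}$. Choose each population to be $P_t$ or $P_{-t}$ by independent fair coin tosses.*

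*Any tests with asymptotic level $\alpha$ at $(P,\dots,P)$ have average power at most $\Phi(a-z)+o(1)$. Under the conditions of Theorem 2.1, with $r=1$ and $f$ proportional to $\psi_{\theta(P)}$, the test of that theorem attains this bound.*

If $t\mapsto\theta(P_t)$ has a nonzero derivative at 0, these alternatives have $\Delta\asymp a\sqrt k$ with probability tending to one. Hence the rate in (P) cannot be improved. For quantiles, exactness and robustness cost no asymptotic power against these alternatives, even with two observations per sample.

### 2.2. The smallest possible sample size

A *linear family* is a set of probability measures
$$P_u=P_0+u_1\nu_1+\cdots+u_d\nu_d,\qquad u\in U,$$
where $U\subset\mathbb R^d$ is open and convex, and the $\nu_j$ are linearly independent signed measures of total mass zero. Multinomial models, histograms and mixtures of known components are examples. Write $\theta(u)=\theta(P_u)$.

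Define $\deg\theta$ to be the least $r$ such that every level set of $\theta$ is the zero set in $U$ of a polynomial of degree at most $r$. The polynomial may depend on the level in any way. Put $\deg\theta=\infty$ if there is no such $r$.

**Theorem 2.3.** *Let $\theta$ be continuous on a linear family, with no local maximum or minimum. Let all samples have a fixed size $n$. The following are equivalent.*

1. *$n\ge2\deg\theta$.*
2. *There are tests with the following property. For every sequence $u_1,u_2,\dots$ taking finitely many values, the rejection probability has upper limit at most $\alpha$ if all $\theta(u_i)$ are equal, and tends to one if $\liminf\Delta/k>0$.*
3. *There are permutation tests satisfying (E) whose rejection probability tends to $\alpha$ under $H_0$, and to one when $\liminf\Delta/k>0$, for all triangular arrays $(u_i)$ contained in a compact subset of $U$.*

*If these statements fail, there are finitely supported distributions $G_0,G_1$ on $U$ such that $\theta$ is constant under $G_0$, is not constant under $G_1$, and*
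$$\int P_u^{\,n}\,dG_0(u)=\int P_u^{\,n}\,dG_1(u). \tag{2.4}$$

The impossibility statement applies to every larger model containing the family. The positive statement gives only consistency. The optimal rate is supplied by Theorem 2.1, under its additional conditions. Since $\deg\theta\ge1$ always, the size two in Example 2.2 is minimal.

**Example 2.3 (Continued).** On a suitable finite support, the relevant raw moments are among the affine coordinates of the open simplex. The level sets of the variance, the slope and the kurtosis are then open pieces of the graphs
$$\mu_2=\mu_1^2+c,\qquad \mu_{11}=\mu_{10}\mu_{01}+c(\mu_{20}-\mu_{10}^2),$$
$$\mu_4=4\mu_1\mu_3-6\mu_1^2\mu_2+3\mu_1^4+c(\mu_2-\mu_1^2)^2 .$$
Each parameter is strictly increasing in the coordinate on the left, so it has no local extremum. A polynomial vanishing on an open piece of a polynomial graph $y=p(x)$ is divisible by $y-p(x)$. The degrees are therefore 2, 2 and 4, and the sample sizes 4, 4 and 8 in Theorem 2.1 are minimal.

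**Example 2.4 (Trimmed means).** On $\{0,1,2\}$, put $u=P(X\ge1)$ and $v=P(X\ge2)$. Fix a trimming proportion $0<\beta<1/2$. Near $(1/2,\beta)$, the trimmed mean equals
$$\{u-\beta+(v-\beta)_+\}/(1-2\beta).$$
Its level set through that point contains a segment of the line $u=1/2$ with $v\le\beta$, but not the continuation with $v>\beta$. So $\deg\theta=\infty$. Two observations per sample suffice for the mean and for the median, but no fixed number suffices for any trimmed mean between them.

## 3. Generalizations

When the degree is infinite, the samples must grow with $k$. In this section we assume $n\le n_i\le Kn$. The lower bounds take $n_i=n$.

### 3.1. Asymptotically linear estimators

Suppose $\theta$ is bounded on $\mathcal P$, and estimators based on $b$ observations satisfy
$$\sup_{P\in\mathcal P}\Big\|\sqrt b\{\hat\theta_b-\theta(P)\}-b^{-1/2}\sum_{j=1}^bf_P(X_j)\Big\|_q\to0, \tag{3.1}$$
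where $E_Pf_P=0$, $\sigma^2(P)=E_Pf_P^2\ge\kappa$ and $\sup_PE_P|f_P|^q<\infty$. Let $\beta_b=\sup_P|E_P\hat\theta_b-\theta(P)|$. Split each sample into batches of size $b$, and use the values of $\sqrt b\,\hat\theta_b$ on the batches as scores.

**Theorem 3.1.** *Under these conditions, suppose $b\to\infty$, $b\le n/2$, $b=o(n+\sqrt k)$ and $n\sqrt k\,\beta_b^2\to0$. Then the score permutation test satisfies (E), (R) and (P). If also $b=o(n)$, its rejection probability is*
$$\Phi\Big(\Delta\big/\{2\textstyle\sum_i\sigma^4(P_i)\}^{1/2}-z\Big)+o(1). \tag{3.2}$$

We apply this to $\theta(P)=g(E_Ph)$, where $h$ takes values in $\mathbb R^d$. Assume that, for a compact set $\mathcal K$ and all $P\in\mathcal P$,
$$E_Ph\in\mathcal K,\qquad E_P|h|^q\le K,\qquad \sigma^2(P)=\operatorname{Var}_P\{\nabla g(E_Ph)'h\}\ge\kappa. \tag{3.3}$$
The tests below use tuning constants that depend on the model. Their estimators combine known bias reduction devices: unbiased estimation of approximating polynomials [12, 18], Taylor expansion about a pilot estimate [11], and Fourier truncation [19]. The lower bounds use moment matching, as in [12, 18].

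### 3.2. Analytic functions of moments

**Theorem 3.2.** *(i) Assume (3.3), with $g$ real analytic near $\mathcal K$. There is a constant $C$ such that, if $n\ge C\log k$, a score permutation test satisfies (E), (R) and (P). If $n/\log k\to\infty$, it also satisfies (3.2).*

*(ii) For the correlation coefficient, there is a model on $\{-1,0,1\}^2$ satisfying the assumptions of (i) in which, if $n\le(\log k)/13$, no tests of uniform asymptotic level $\alpha$ satisfy (P).*

### 3.3. Finite smoothness

For $s>1$, let $C^s$ be the class of functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded, with those of the highest order Hölder continuous of exponent $s-\lceil s\rceil+1$. Put
$$k_s(n)=n^{2s-2}(\log n)^{2s}.$$

**Theorem 3.3.** *(i) Assume (3.3), with $g\in C^s$. If $k=o(k_s(n))$, a score permutation test satisfies (E), (R), (P) and (3.2).*

*(ii) For every $s>1$, there are a fixed $g\in C^s$ and a fixed model on four points satisfying (3.3) in which, if $n\ge2$ and $k/k_s(n)\to\infty$, no tests of uniform asymptotic level $\alpha$ satisfy (P).*

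## 4. Four technical ingredients

### 4.1. A moment inequality

Let $p$ be a polynomial of degree $L\le b$. Its unbiased estimator $\hat p$ replaces each monomial $\mu_{l_1}\cdots\mu_{l_j}$ by the average of $h_{l_1}(X_{a_1})\cdots h_{l_j}(X_{a_j})$ over distinct indices $a_1,\dots,a_j\le b$.

**Lemma 4.1.** *(i) Let $X_1,\dots,X_b$ be independent. For each $j$-element set $J$ of indices, let $H_J$ be a function of $(X_a)_{a\in J}$ that integrates to zero in each argument. Then*
$$\Big\|\sum_JH_J\Big\|_q^2\le(q-1)^j\sum_J\|H_J\|_q^2 .$$
*(ii) If the observations are i.i.d., $\mu=Eh$ and $E|h|^q\le K$, then*
$$\big\|\hat p-p(\mu)-\nabla p(\mu)'(\bar h-\mu)\big\|_q\le\sum_{2\le|\gamma|\le L}\frac{|\partial^\gamma p(\mu)|}{\gamma!}\Big(\frac{C|\gamma|}b\Big)^{|\gamma|/2}. \tag{4.1}$$

### 4.2. The statistic under independent sampling

**Lemma 4.2.** *Let the scores $V_{ij}$ be independent, and identically distributed within each sample. Suppose they have means $\mu_i$, variances $\sigma_i^2\ge\kappa$, and $\|V_{ij}-\mu_i\|_q\le K$. Put*
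$$\delta_i=\mu_i-\frac1M\sum_lm_l\mu_l,\quad \lambda=\sum_im_i\delta_i^2,\quad \tau^2=2\sum_i\frac{m_i\sigma_i^4}{m_i-1},\quad \rho=\lambda+\sqrt k .$$
*If $\max_i\delta_i^2=o(\rho)$, then*
$$Q=\tau Z_k+\lambda+o_P(\rho),\qquad D=\tau+o_P(\rho),\qquad Z_k\xrightarrow{d}N(0,1). \tag{4.2}$$

### 4.3. A coupling by ranks

The coupling in [5] matches observations by their population of origin. For bounded samples it leaves a positive fraction unmatched. We match scores by rank instead, following Hájek [8].

**Lemma 4.3.** *Consider nonrandom scores. (i) The fraction of permutations with $S=\infty$ is at most $32k/M^{1.8}$. (ii) If $k\to\infty$, $\hat\sigma>0$ and $M^{-1}\sum|e_{ij}/\hat\sigma|^q$ is bounded, the permutation distribution of $S$ converges to $N(0,1)$.*

**Lemma 4.4.** *The score permutation test has rejection probability (2.3) in each of the following cases.*

*(a) The scores, which may be dependent, satisfy (4.2) with $\tau^2\asymp k$, and both $1/\hat\sigma$ and $M^{-1}\sum|e_{ij}|^q$ are $O_P(1)$.*

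*(b) The scores satisfy the assumptions of Lemma 4.2.*

### 4.4. An algebraic alternative

If populations are drawn at random, samples of size $n$ reveal only the moments of the mixing distribution up to order $n$. The next lemma says when those moments can certify that it lives on a level set.

**Lemma 4.5.** *Let $\theta$ be continuous on an open set $U\subset\mathbb R^d$, with no local extremum, and let $\Lambda$ be a nonempty level set. Exactly one of the following holds.*

*(a) $\Lambda$ is the zero set in $U$ of a polynomial of degree at most $n/2$.*

*(b) There are finitely supported distributions $G_0,G_1$ on $U$, with the same moments up to order $n$, such that $G_0(\Lambda)=1$ and $0<G_1(\Lambda)<1$.*

## 5. Conclusion

With a few large samples, studentization treats all asymptotically linear estimators alike. With many small samples, the shape of the level sets of the parameter determines what is possible. In the setting of Theorem 2.3, the necessary and sufficient sample size is twice their algebraic degree. The lower bounds apply to all tests, and the matching upper bounds are attained by permutation tests. Exactness therefore requires no additional observations in the fixed-size problem, and no increase in the order of the sample size in the sharp cases of Section 3.

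## Appendix: Proofs

Index the scores by $a=1,\dots,M$. Let $A_{ab}=1/(m_i-1)$ when $a\ne b$ both belong to sample $i$, and let $A_{ab}=0$ otherwise. Then $A$ fixes every vector that is constant within samples, and $k\le\sum A_{ab}^2\le2k$. Define
$$[x,y]=\Big(2\sum_{a,b}A_{ab}^2x_a^2y_b^2\Big)^{1/2}.$$
This is symmetric, subadditive in each argument, and monotone in the absolute values of the coordinates. We have $Q=v'Av-M\bar v^2$ and $D=[e,e]$. Minkowski's inequality gives
$$\big|[x+y,x+y]-[x,x]\big|\le2[x,y]+[y,y]. \tag{A.1}$$

### A.1. Proofs for Section 4

**Proof of Lemma 4.1.** Rio [16] proves that $\|Y+W\|_q^2\le\|Y\|_q^2+(q-1)\|W\|_q^2$ whenever $E(W\mid Y)=0$. Apply this with $W$ the sum of the terms involving $X_b$, and $Y$ the sum of the others. Use induction on $b$ for $Y$. For $W$, use the induction hypothesis conditionally on $X_b$, followed by Minkowski's inequality in $L^{q/2}$. This proves (i).

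For (ii), expanding about $\mu$ gives $\hat p=\sum_\gamma\partial^\gamma p(\mu)U_\gamma/\gamma!$, where $U_\gamma$ is the corresponding average formed from $h-\mu$. With $j=|\gamma|$, part (i) gives $\|U_\gamma\|_q\le C^j\binom bj^{-1/2}\le(Cj/b)^{j/2}$. ∎

**Proof of Lemma 4.2.** Let $\varepsilon$ be the vector of centered scores, and regard $\delta$ as a vector that is constant within samples. Then
$$Q=\varepsilon'A\varepsilon+\lambda+2\delta'\varepsilon-M\bar\varepsilon^2 .$$
The last two terms are $O_P(\sqrt\lambda+1)=o_P(\rho)$. The first is a sum of $k$ independent centered variables with total variance $\tau^2\asymp k$. Their $L^q$ norms are bounded, by Lemma 4.1. Lyapunov's theorem therefore applies to $Z_k=\varepsilon'A\varepsilon/\tau$.

Next, $[\varepsilon,\varepsilon]^2$ has mean $\tau^2$ and is a sum of $k$ independent variables bounded in $L^{q/2}$. Hence it equals $\tau^2+o_P(k)$. Also,
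$$E[\varepsilon,\delta]^2+[\delta,\mathbf 1]^2\le C\lambda,\qquad [\delta,\delta]^2\le2\lambda\max_i\delta_i^2=o(\rho^2),$$
while $E[\varepsilon,\mathbf 1]^2+[\mathbf 1,\mathbf 1]^2\le Ck$ and $\bar\varepsilon=O_P(M^{-1/2})$. Apply (A.1) with $x=\varepsilon$ and $y=\delta-\bar\varepsilon\mathbf 1$. ∎

**Proof of Lemma 4.3.** The case $\hat\sigma=0$ of (i) is trivial, so rescale to $\hat\sigma=1$. Put $B_{ab}=A_{ab}-1/(M-1)$ for $a\ne b$, and $B_{aa}=0$. The rows of $B$ sum to zero, and $\sum B_{ab}^2\le2k$.

Let $(W_{ab})$ be any symmetric, jointly exchangeable array. Sorting pairs of indices by their overlap gives
$$E\Big(\sum B_{ab}W_{ab}\Big)^2=2\Big(\sum B_{ab}^2\Big)E\big(W_{12}^2-2W_{12}W_{13}+W_{12}W_{34}\big)\le16k\,EW_{12}^2. \tag{A.2}$$
If $\eta$ is a random permutation of $e$, then $Q(\eta)=\eta'B\eta-M/(M-1)$ and $E\eta_1^2\eta_2^2\le2$. Part (i) follows from (A.2) with $W_{ab}=\eta_a\eta_b$.

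For (ii), let $F$ be the empirical distribution function of $e$. Let $U_1,\dots,U_M$ be i.i.d. uniform, with ranks $R_a$. Put $\xi_a=F^{-1}(U_a)$ and $\eta_a=F^{-1}(R_a/M)$. Then $\eta$ is a random permutation of $e$, and the $\xi_a$ are i.i.d. with mean 0 and variance 1. The two vectors are similarly ordered. If $F^*$ is the empirical distribution function of $\xi$, it follows that
$$E|\eta_1-\xi_1|=E\int|F^*-F|\le M^{-1/2}\int\sqrt{F(1-F)}\le CM^{-1/2}.$$
The last step uses the bounded $q$th moment.

Thus $W_{ab}=\eta_a\eta_b-\xi_a\xi_b$ tends to zero in probability for $a\ne b$. It is bounded in $L^q$, because $E|\eta_1\eta_2|^q\le2(E|\xi_1|^q)^2$. Hence $EW_{12}^2\to0$. By (A.2) and $\xi'(A-B)\xi=O_P(1)$,
$$Q(\eta)=\xi'A\xi+o_P(\sqrt k).$$
Moreover, $E([\eta,\eta]-[\xi,\xi])^2\le4k\,EW_{12}^2=o(k)$. The proof of Lemma 4.2, with $\xi$ in place of $\varepsilon$, now gives $Q(\eta)/D(\eta)\xrightarrow{d}N(0,1)$. Part (i) completes the proof. ∎

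**Proof of Lemma 4.4.** (a) By Lemma 4.3, the critical value tends to $z$ in probability. Passing to subsequences, we may assume that $\lambda/\tau$ converges in $[0,\infty]$. If the limit is finite, then $Q=O_P(\sqrt k)$, so $P(S=\infty)\to0$ and $S-\lambda/\tau\xrightarrow{d}N(0,1)$. If it is infinite, (4.2) gives $S\to\infty$ in probability.

(b) We may assume $q\le2.1$. The weak law gives
$$\hat\sigma^2=M^{-1}\sum_im_i\sigma_i^2+\lambda/M+o_P(1+\lambda/M).$$
Also $M^{-1}\sum|e_a|^q\le O_P(1)+C\lambda^{q/2}/M$. Along subsequences with $\lambda\le M^{2/q}$, part (a) applies.

Along subsequences with $\lambda>M^{2/q}$, we have $\lambda/\tau\to\infty$. With probability tending to one, $Q/\hat\sigma^2\ge\min(\lambda,M)/C>M^{0.9}$. Then $S=\infty$, and the test rejects by Lemma 4.3(i). ∎

**Proof of Lemma 4.5.** If (a) holds with polynomial $F$, integrating $F^2$ excludes (b). Suppose now that (b) fails. Let $\mathcal I$ be the space of polynomials of degree at most $n$ that vanish on $\Lambda$.

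*Step 1.* No finitely supported distribution $H$ on $U\setminus\Lambda$ integrates every member of $\mathcal I$ to zero. Otherwise, linear algebra gives points $x_j\in\Lambda$ and numbers $a_j$ with $\int f\,dH=\sum a_jf(x_j)$ for all $f$ of degree at most $n$. For any $x_0\in\Lambda$, the measures
$$\delta_{x_0}+\sum a_j^+\delta_{x_j}\qquad\text{and}\qquad\delta_{x_0}+H+\sum a_j^-\delta_{x_j} \tag{A.3}$$
then have equal mass and equal moments up to order $n$. After normalization they satisfy (b).

*Step 2.* Taking $H$ to be a point mass shows that $\Lambda$ is the common zero set of $\mathcal I$ in $U$. In particular $\mathcal I\ne\{0\}$, since $\Lambda\ne U$. Step 1 also says that, in the dual of $\mathcal I$, the origin is outside the convex hull of the evaluations at points of $U\setminus\Lambda$. Separation yields a nonzero $f\in\mathcal I$ with $f\ge0$ on $U$.

*Step 3.* Call a set *thin* if it is the common real zero set of polynomials with no nonconstant common factor. Such a set has dimension at most $d-2$, and is empty if $d=1$; see [3] for the dimension theory. Removing finitely many thin sets from an open ball therefore leaves a connected, dense subset of the ball.

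Write $f=a^2b$, where the polynomial $b$ is square-free. Then $b\ge0$ on $U$, so $\nabla b$ vanishes at every zero of $b$ in $U$. Since $b$ is square-free, these zeros lie in a thin set.

Let $F$ be the greatest common divisor of $a$ and all members of $\mathcal I$. Then $\deg F\le\deg a\le n/2$. By Step 2, the zeros of $F$ in $U$ lie in $\Lambda$.

Conversely, suppose $u\in\Lambda$ and $F(u)\ne0$. Take a ball in $U$ about $u$ on which $F\ne0$. Each point of $\Lambda$ in this ball is either a zero of $b$, or a common zero of $a/F$ and all $p/F$ with $p\in\mathcal I$. So, within the ball, $\Lambda$ is covered by two thin sets. Off these sets, $\theta-\theta(u)$ is nonzero and has constant sign by connectedness. By density and continuity, $u$ is a local extremum. This contradiction proves (a). ∎

### A.2. Proofs for Section 2

**Proof for Example 2.1.** We may use the divisor $n$ in the sample variances. For a sample from a fixed bounded standardized law with third moment $\gamma$, put
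$$Y=n\bar X^2\hat\sigma^{-2}I\{\hat\sigma^2>1/2\},\qquad W=\overline{X^2}-1 .$$
Then $P(\hat\sigma^2\le1/2)$ is exponentially small, and each moment of $Y$ is bounded. Expanding $\hat\sigma^{-2}=(1+W-\bar X^2)^{-1}$ gives
$$EY=E\,n\bar X^2(1-W+\bar X^2+W^2)+O(n^{-3/2})=1+\frac{3+2\gamma^2}n+O(n^{-3/2}).$$

When every $\hat\sigma_i^2$ exceeds $1/2$,
$$T=\sum_iY_i-\Big(\sum_i\sqrt n\,\bar X_i/\hat\sigma_i^2\Big)^2\Big/\sum_i\hat\sigma_i^{-2}.$$
Under the true law, the subtracted term is $O_P(1)$, because the means of the truncated summands cancel by reflection. Since $\sqrt k=o(k/n)$, we get $T=k\{1+(3+2\gamma^2)/n\}+o_P(k/n)$.

The equal mixture of the two populations has third moment zero. For i.i.d. data from it, Lemma 4.1 and Markov's inequality show that $T>k\{1+(3+\gamma^2)/n\}$ has probability $O((n/\sqrt k)^q)$ for every $q>2$. Randomly permuted data have the law of such i.i.d. data, conditioned on exactly half of the observations coming from $P$. That event has probability of order $(nk)^{-1/2}$. Taking $q$ large shows that the permutation critical value is at most $k\{1+(3+\gamma^2)/n\}$ with probability tending to one. ∎

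**Proof of Theorem 2.1.** The estimate $\hat c$ is a symmetric function of the batches. For identical populations the scores are therefore exchangeable, which gives (E).

Write $\theta_i=\theta(P_i)$. By (2.1), $c^*$ exists in $\Theta$, and $F_{P_i}(c^*)=a_i(\theta_i-c^*)$ with $a_i\in[\kappa,K]$. Thus $c^*$ minimizes $\sum m_ia_i(\theta_i-c)^2$. Since $m_i\asymp n_i$, this gives $\lambda\asymp\Delta$. Condition (2.2) gives $\tau^2\asymp k$. It remains to prove (2.3).

The scores $x=V(c^*)$ have bounded means that sum to zero, so Lemma 4.2 applies to them. Put $\varepsilon=x-Ex$. We show that replacing $c^*$ by $\hat c$ preserves (4.2).

*Localization.* By monotonicity, (2.1) and Chebyshev's inequality,
$$P(|\hat c-c^*|>t/\sqrt M)\le C/t^2 .$$
Fix $t$, and let $J=\Theta\cap[c^*-t/\sqrt M,\ c^*+t/\sqrt M]$. Put $y(c)=V(c)-x$ and $w=V(\min J)-V(\max J)$. For $c\in J$ we have $|y_a(c)|\le w_a$, and $Ew_a\le2Kt/\sqrt M$. Interpolation between $L^1$ and $L^q$ gives $\max_aEw_a^2=o(1)$.

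Now $|y(c)'Ay(c)|\le w'Aw$, whose mean is at most $4K^2t^2$. Also $|\bar V(c)|\le|\bar x|+\bar w=O_P(M^{-1/2})$. Hence, uniformly on $J$,
$$Q(V(c))-Q(x)=2y(c)'Ax+O_P(1). \tag{A.4}$$

*A variance bound.* Let $\zeta_a$ be a centered function of batch $a$, with $\max_aE\zeta_a^2=o(1)$. Let $g$ be either $Ax$ or its coordinatewise absolute value $|Ax|$. We claim that
$$\zeta'g=o_P(\rho). \tag{A.5}$$
The variable $g_a$ does not involve batch $a$, and $E\sum g_a^2\le\lambda+Ck$. Let $g_a^b$ be $g_a$ with $x_b$ replaced by its mean. For $a\ne b$, independence gives
$$|E\zeta_a\zeta_bg_ag_b|=|E\zeta_a\zeta_b(g_a-g_a^b)(g_b-g_b^a)|\le A_{ab}^2\,E|\zeta_a\varepsilon_a|\,E|\zeta_b\varepsilon_b| .$$
Therefore $E(\zeta'g)^2=o(\lambda+k)$, which proves (A.5).

*Bracketing.* Fix $\eta>0$. Divide $J$ into a bounded number of intervals $[c_1,c_2]$ of length at most $\eta/\sqrt M$. On such an interval,
$$|y(c)'Ax|\le|y(c_1)'Ax|+\{V(c_1)-V(c_2)\}'|Ax| .$$
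By (A.5), replacing $y(c_1)$ and $V(c_1)-V(c_2)$ by their means changes the right side by $o_P(\rho)$.

The vector $\nu=Ey(c_1)$ is constant within samples and has Euclidean norm at most $Kt$. So $\nu'Ax=\nu'x=O_P(1+\sqrt\lambda)$. The mean of $V(c_1)-V(c_2)$ has Euclidean norm at most $K\eta$. Thus
$$\sup_{c\in J}|y(c)'Ax|\le K\eta\Big\{\sum_a(Ax)_a^2\Big\}^{1/2}+o_P(\rho).$$
The square root is $O_P(\rho)$ and does not depend on $\eta$. Since $\eta$ and $t$ are arbitrary, (A.4) gives $Q(V(\hat c))=Q(x)+o_P(\rho)$.

*The denominator and the pooled moments.* For $c\in J$, the centered versions of $V(c)$ and $x$ differ coordinatewise by at most $w+\bar w\mathbf 1$. The squares of $[x,w]$, $[w,w]$ and $[\mathbf 1,w]$ have mean $o(k)$. Also $[x,\mathbf 1]=O_P(\sqrt k)$, and $\bar x,\bar w=o_P(1)$. By (A.1), $D(V(\hat c))=D(x)+o_P(\sqrt k)$.

On $\{\hat c\in J\}$, the two pooled standard deviations differ by at most $(M^{-1}\sum w_a^2)^{1/2}=o_P(1)$, so $1/\hat\sigma=O_P(1)$. Finally, $|V_a(\hat c)|\le|V_a(c_-)|+|V_a(c_+)|$, so the pooled $q$th moment is $O_P(1)$. Lemma 4.4(a) gives (2.3). ∎

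**Proof of Theorem 2.2.** Relative to $P^n$, the sign-averaged likelihood ratio of one sample is $1+Y$, where
$$Y=\sum_{j\ge2,\ j\text{ even}}t^j\sum_{|J|=j}\prod_{l\in J}f(X_l).$$
We have $EY=0$ and $nt^2=O(k^{-1/2})$. Orthogonality gives $kEY^2\to a^2$, and Lemma 4.1 gives $\|Y\|_4=O(k^{-1/2})$. Hence $\sum_i\log(1+Y_i)\xrightarrow{d}N(-a^2/2,a^2)$. The Neyman–Pearson lemma gives the bound.

Now let $r=1$ and $\psi_{\theta(P)}=\sigma f$. Then $F_{P_{\pm t}}(\theta(P))=\pm t\sigma$. The average sign tends to zero in probability, so $c^*-\theta(P)=o_P(t)$. It follows that $\lambda\sim knt^2\sigma^2$ and $\tau^2\sim2k\sigma^4n/(n-1)$ in probability. Thus $\lambda/\tau\to a$, and (2.3) applies. ∎

**Proof of Theorem 2.3.** Clearly 3 implies 2.

Suppose 1 fails. Lemma 4.5 supplies $G_0$ and $G_1$. They satisfy (2.4), because $P_u^n$ is a polynomial in $u$ of degree at most $n$. Draw $u_1,u_2,\dots$ i.i.d. from $G_0$ or from $G_1$. The data have the same law in both cases. In the first case $H_0$ holds. In the second, $\Delta/k\to n\operatorname{Var}_{G_1}\theta>0$ almost surely. If 2 held, Fatou's lemma would force the same average rejection probability to have upper limit at most $\alpha$ and limit one. So 2 implies 1.

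Assume 1. By linear independence, there is a bounded $h$ with $E_{P_u}h=u$. Let $v(u)$ list the monomials of degree at most $n$. Products of coordinates of $h$ at distinct observations give a bounded unbiased estimator $Y_i$ of $v(u_i)$ from sample $i$.

Take increasing compact convex sets $U_j\subset U$ whose interiors cover $U$. With $G$ ranging over distributions on $U_j$, define
$$\mathcal N_j=\Big\{\int v\,dG:\operatorname{Var}_G\theta=0\Big\},\qquad \mathcal A_j=\Big\{\int v\,dG:\operatorname{Var}_G\theta\ge1/j\Big\}.$$
Both sets are compact. They are disjoint, as one sees by integrating the square of the polynomial that defines the relevant level set. Let $j=j(k)\to\infty$ so slowly that their distance is eventually at least $3k^{-1/4}$. Use the statistic
$$T^*=I\{\operatorname{dist}(\bar Y,\mathcal N_j)>k^{-1/4}\}.$$
Since $\bar Y=k^{-1}\sum v(u_i)+O_P(k^{-1/2})$, we have $P(T^*=1)\to0$ under the nulls in 3, and $P(T^*=1)\to1$ under the alternatives in 3.

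After a random permutation of all observations, the law of any $2n$ of them is within $O(1/k)$ of $P_{\bar u}^{2n}$ in total variation. This follows by comparing sampling with and without replacement. So the permuted $\bar Y$ has mean $v(\bar u)+O(1/k)$ and variance $O(1/k)$. Also $v(\bar u)\in\mathcal N_j$ for large $k$. The fraction $\hat p$ of permutations with $T^*=1$ therefore tends to zero in probability.

When $\hat p<\alpha$, the permutation test rejects surely if $T^*=1$, and with probability $(\alpha-\hat p)/(1-\hat p)$ if $T^*=0$. This proves 3. ∎

### A.3. Proofs for Section 3

**Proof of Theorem 3.1.** Exchangeability gives (E). By (3.1), the scores have bounded centered $q$th moments, and variances $\sigma^2(P_i)+o(1)$. With $m_i=\lfloor n_i/b\rfloor$, put $\Delta'=\min_c\sum bm_i\{\theta(P_i)-c\}^2$. Then $\Delta/2\le\Delta'\le\Delta$, and
$$|\sqrt\lambda-\sqrt{\Delta'}|\le\sqrt{Kkn}\,\beta_b=o(k^{1/4}).$$
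Moreover, $\max_i\delta_i^2\le\min(Cb,\,2\lambda b/n)=o(\rho)$. Lemma 4.4(b) gives (R) and (P). If $b=o(n)$, then $\Delta'=(1+o(1))\Delta$ and $\tau^2\sim2\sum\sigma^4(P_i)$, which gives (3.2). ∎

**Proof of Theorem 3.2.** (i) By compactness, there is $R>0$ such that, for all $y\in\mathcal K$, we have $|\partial^\gamma g(y)|/\gamma!\le C(4R)^{-|\gamma|}$, and the Taylor series at $y$ represents $g$ within sup-norm distance $2R$. Let $p_y$ be the Taylor polynomial at $y$ of degree $L=\lfloor\epsilon b\rfloor$, where $b$ is even and $\epsilon<1/2$ will be chosen small. Compute $\hat p_y$ from one half of the batch. Write $\mu=E_Ph$.

If $|y-\mu|_\infty\le R$, Cauchy's estimates give
$$|\partial^\gamma p_y(\mu)|/\gamma!\le CR^{-|\gamma|},\qquad |p_y(\mu)-g(\mu)|+|\nabla p_y(\mu)-\nabla g(\mu)|\le C(3/4)^L .$$
For small $\epsilon$, the right side of (4.1) is then at most $C\sum_{j=2}^L(Cj/b)^{j/2}=O(1/b)$. For arbitrary $y\in\mathcal K$, the same expansion gives $\|\hat p_y\|_q\le C^{L+1}$, with $C$ independent of $\epsilon$.

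Choose $y$ from the other half of the batch, as follows. Form block means of $h$, using a fixed block length so large that each coordinate errs by more than $R/4$ with probability at most $1/4$. Take their coordinatewise median, and then the nearest point of a fixed finite $R/4$-net of $\mathcal K$. Hoeffding's inequality gives $P(|y-\mu|_\infty>R)\le Ce^{-c_0b}$, where $c_0>0$ does not depend on $\epsilon$. Decrease $\epsilon$ so that $C^{L+1}e^{-c_0b/q}$ is exponentially small.

Exchange the roles of the two halves and average the two estimators. The result satisfies (3.1), with $f_P=\nabla g(\mu)'(h-\mu)$, and $\beta_b\le Ce^{-c_1b}$ for some $c_1>0$. Let $b$ be the least even integer exceeding $c_1^{-1}\log(nk)$. If $n\ge4c_1^{-1}\log k$, the conditions of Theorem 3.1 hold for large $k$. If $n/\log k\to\infty$, then $b=o(n)$.

(ii) For $t\in[1,2]\cup\{-1\}$, let $P_t$ give the pairs $\pm(1,1)$, $\pm(1,-1)$, $\pm(1,0)$ and $\pm(0,1)$ the respective masses
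$$\tfrac18\big(\tfrac14+\tfrac t{10}\big),\qquad \tfrac18\big(\tfrac14-\tfrac t{10}\big),\qquad \tfrac1{16},\qquad \tfrac18\big(t^2-\tfrac12\big).$$
Each mass is split equally within its pair, and the remainder is placed at the origin. The variances are $1/8$ and $t^2/8$, and the covariance is $t/40$. So the correlation is $\operatorname{sign}(t)/5$. The influence function takes different values at $(1,1)$ and $(1,-1)$, so (3.3) holds by compactness.

The measure $P_t^n$ is a polynomial in $t$ of degree at most $2n$. Lagrange interpolation at $t_j=1+j/(2n)$, $0\le j\le2n$, gives $P_{-1}^n=\sum a_jP_{t_j}^n$, where $\sum a_j=1$ and
$$\sum_j|a_j|\le\sum_j\frac{(6n)^{2n}}{j!\,(2n-j)!}\le(6e)^{2n}.$$
Apply (A.3) with $H=\delta_{-1}$. This yields two priors with the same law for a sample. The first is supported on $[1,2]$, and the second gives $t=-1$ a mass between $e^{-6n}$ and $1/2$. Draw the populations independently from either prior. If $n\le(\log k)/13$, then under the second prior $\Delta\ge k^{7/13}/C$ with probability tending to one. The average power equals the average null rejection probability, so (P) fails. ∎

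**Proof of Theorem 3.3.** (i) Take a real Schwartz kernel whose Fourier transform is supported in $[-1,1]^d$ and equals one near zero. Let $g_\omega$ be the convolution of $g$ with this kernel at scale $1/\omega$. Put $s'=\min(s,2)$. Taylor's formula and Bernstein's inequality for band-limited functions give
$$\|g-g_\omega\|_\infty\le C\omega^{-s},\quad \|\nabla g-\nabla g_\omega\|_\infty\le C\omega^{1-s},\quad \|\partial^\gamma g_\omega\|_\infty\le C\omega^{|\gamma|-s'}\ \ (|\gamma|\ge2).$$

Let $R=1+\max_{\mu\in\mathcal K}|\mu|_\infty$. Let $p$ be the Taylor polynomial of $g_\omega$ at zero of degree $L=\lceil e^2dR\omega\rceil$. On the complex polydisc of radius $R$,
$$|g_\omega-p|\le C\sum_{j>L}(dR\omega)^j/j!\le Ce^{-\omega}.$$
By Cauchy's estimates, the Taylor coefficients of $p$ and $g_\omega$ at any $\mu\in\mathcal K$ differ by at most $Ce^{-\omega}$.

Take $\omega=\epsilon\sqrt{b\log b}$, so that $L=o(b)$, and put $\hat\theta_b=\hat p$. Since $j^j\le e^jj!$, the right side of (4.1) is at most
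$$C\omega^{-s'}\sum_{j\ge2}\frac{(C\omega^2/b)^{j/2}}{\sqrt{j!}}+Ce^{-\omega}\le C\omega^{-s'}b^{C\epsilon^2}+Ce^{-\omega}.$$
Because $s'>1$, this is $o(b^{-1/2})$ for small fixed $\epsilon$. Thus (3.1) holds, with $\beta_b\le C(b\log b)^{-s/2}$.

The condition $k=o(k_s(n))$ says that $n\sqrt k\,(n\log n)^{-s}\to0$. We can therefore choose $b\to\infty$ with $b=o(n)$ and $n\sqrt k\,\beta_b^2\to0$. Apply Theorem 3.1.

(ii) Let $h(X)=X$ be a pair of independent signs with means $(u,v)\in[-1/2,1/2]^2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, nonconstant, 1-periodic and zero near the integers. For all sufficiently large $j$, choose disjoint intervals $[a_j,a_j+j^22^{-j}]\subset[0,1/2]$. Define
$$w(u)=2^{-js}\chi(2^j(u-a_j))$$
on the $j$th interval, and $w=0$ elsewhere. This is a sum of disjoint bumps with uniformly bounded $C^s$ norms, so $w\in C^s$. Let $g(u,v)=v-w(u)$, smoothly cut off outside a neighborhood of the square. Then (3.3) holds, with $\sigma^2\ge3/4$.

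Put $L=\lceil4\log k\rceil$. Let $j$ be the least positive integer with $j^2\ge L+1$ and $\epsilon:=2^{-j}\le1/(16\sqrt{nL})$. Let $W$ be a sum of $L+1$ independent uniform variables on $[0,1]$. Let $G_0$ and $G_1$ be the laws of
$$\big(a_j+\epsilon W,\ \epsilon^s\chi(W)\big)\qquad\text{and}\qquad\big(a_j+\epsilon W,\ \epsilon^s\chi(W+\tfrac12)\big).$$

*Separation.* Under $G_0$, $\theta=0$. Under $G_1$, $\theta/\epsilon^s=\chi(W+\frac12)-\chi(W)$. This has a fixed law, because $W$ is uniform modulo one. The law is nondegenerate if we take $\chi$ supported in $(0,1/2)$ modulo one. For populations drawn independently from $G_1$, we therefore have $\Delta/\sqrt k\ge n\sqrt k\,\epsilon^{2s}/C$ with probability tending to one. By the choice of $j$,
$$\epsilon\ge\tfrac12\min\big\{2^{-\sqrt{L+1}},\ 1/(16\sqrt{nL})\big\}.$$
The first entry is $k^{-o(1)}$. Also, $k/k_s(n)\to\infty$ implies $\sqrt k\,n^{1-s}(\log k)^{-s}\to\infty$. Hence $n\sqrt k\,\epsilon^{2s}\to\infty$.

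*Indistinguishability.* For $l\le L$, each monomial in the expansion of $W^l$ omits one of the uniform variables. Integrating over that variable shows that $E\{W^l\phi(W)\}=E(W^l)\int_0^1\phi$ for every bounded 1-periodic $\phi$. So $G_0$ and $G_1$ have the same moments up to total order $L$.

Relative to the law with means $(a_j,0)$, one observation has likelihood ratio $(1+xf_1)(1+vf_2)$. Here $f_1,f_2$ are the standardized signs, and $x=(u-a_j)/(1-a_j^2)^{1/2}$. Under both priors, $|x|$ and $|v|$ are at most $\delta=4L\epsilon$, and $n\delta^2\le L/16$. Expand the product over the $n$ observations and use orthogonality. The squared $L^1$ distance between the two laws of a sample is at most
$$4\sum_{l>L}\binom{2n}l\delta^{2l}\le4\sum_{l>L}(e/8)^l\le4e^{-L}.$$
For $k$ samples the $L^1$ distance is at most $2ke^{-L/2}\to0$. No tests of uniform asymptotic level $\alpha$ can therefore satisfy (P). ∎
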